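# Limit Laws for the Error Probability of Random Linear Codes on the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit law of the error probability of a binary linear code with a uniformly random parity-check matrix over the binary symmetric channel, at every fixed rate except the transition rates. The decoder is minimum-distance decoding with a search radius slightly beyond the Gilbert–Varshamov radius. For every code, its error probability is within a factor $1+o(1)$ of the maximum-likelihood one. The same laws are proved for exact maximum-likelihood decoding under an explicit condition, which holds whenever the rate is at least $1/2$ or the crossover probability is at most $0.03$.

The limit is Gaussian when the rate lies between the Gilbert–Varshamov bound and the first linear-programming bound, both evaluated at an explicit distance. Below this window the limit, taken along subsequences, is semistable and is generated by the lightest codewords. Above it, which happens on noisy channels, the limit is again semistable and is generated by the extreme weights of the *dual* code.

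## I. Introduction

Elias [1] showed that random linear codes attain the random-coding exponent of the binary symmetric channel (BSC). This exponent is exact for the ensemble average [2]. Barg and Forney [3] observed that at low rates the average is dominated by rare codes, and that a typical linear code attains the expurgated exponent. For independent constant-composition codewords, the typical exponent of a general discrete channel was found by Merhav [4], and its large deviations were studied in [5]. An achievability bound for all pairwise-independent ensembles appears in [6].

Truong, Cocco, Font-Segura and Guillén i Fàbregas [7] asked a finer question: what is the limit distribution of the error probability over a pairwise-independent ensemble, and when is it Gaussian? Their distributional statements for discrete memoryless channels concern rate zero. At positive rates they rule out a Gaussian limit when the typical and random-coding exponents differ. They also give abstract sufficient conditions, whose validity for concrete channels they leave open.

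We answer this question on the BSC for random linear codes, the main example of an ensemble that is pairwise but not mutually independent. For linear codes, the closest results we know are a variance computation on the erasure channel [8], the distribution of the minimum distance [9], and moment estimates for the weight distribution [10], [11]. We know of no earlier limit law for their decoding error probability.

Our results are as follows. Theorems 1–3 concern minimum-distance decoding with the search radius specified in Sec. II.

- Theorem 1 gives the variance at every rate. It shows that the limit is Gaussian between the Gilbert–Varshamov (GV) and linear-programming (LP) bounds at an explicit distance $\delta_*$, and is not Gaussian strictly outside them.
- Theorem 2 gives the semistable limit below the GV bound.
- Theorem 3 gives a second semistable limit above the LP bound, generated by the dual code.
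- Theorem 4 transfers these laws to exact maximum-likelihood (ML) decoding under an explicit condition. The condition holds for every BSC at rates at least $1/2$, and at all rates if the crossover probability is at most $0.03$.

The passage from stable to Gaussian fluctuations is familiar from the random energy model [12], as is semistability in lattice models [13]. The return to a non-Gaussian law at a higher rate comes from linearity. It shows that an error probability can be concentrated around its mean, in ratio, and still have heavy-tailed fluctuations caused by a few parity checks.

We do not treat the transition rates themselves, or exact ML decoding outside the condition of Theorem 4. The theorems are proved in Sec. V, and the longer lemmas in the Appendix.

## II. Preliminaries

Logarithms are in base 2. The binary entropy is $h$ and the binary divergence is $D(\cdot\|\cdot)$. We write $\doteq$ and $\dot\le$ for relations that hold up to a factor $2^{o(n)}$. We write $u_n\ll v_n$ if $u_n\le 2^{-cn}v_n$ for some $c>0$ and all large $n$.

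Fix a crossover probability $p\in(0,1/2)$ and a rate $R\in(0,1)$, and put $z=2\sqrt{p(1-p)}$. Let $k/n\to R$ and $r=n-k$. The code is $\mathcal C_n=\ker H$, where $H$ is uniform on $\mathbb F_2^{r\times n}$. Put $\nu=2^{-r}$ and $\nu^\perp=2^{-k}$.

Define $\delta,\delta^\perp\in(0,1/2)$ by $h(\delta)=1-R$ and $h(\delta^\perp)=R$. The GV bound and the first LP bound [14] are
$$R_{\rm gv}(x)=1-h(x),\qquad R_{\rm lp}(x)=h\big(\tfrac12-\sqrt{x(1-x)}\big).$$
Since $h(x)>4x(1-x)$ on $(0,1/2)$, we have $R_{\rm gv}<R_{\rm lp}$ there, and
$$(1-2\delta)^2+(1-2\delta^\perp)^2>1. \tag{1}$$

Let $B_t$ be the Hamming ball of radius $t$ about $0$. Put $\lambda_t=\nu|B_t|$ and $P_t=p^t(1-p)^{n-t}$. The decoder with search radius $T$ outputs a lightest error pattern with the observed syndrome, and fails if that pattern has weight above $T$. Its error probability is
$$P_{\rm e}^T=1-\sum_{t\le T}P_t\big(|HB_t|-|HB_{t-1}|\big)=1-\sum_{t\le T}a_t|HB_t|, \tag{2}$$
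where $a_t=P_t-P_{t+1}$ for $t<T$ and $a_T=P_T$. The choice $T=n$ gives the ML error probability $P_{\rm e}^{\rm ml}$.

We call $T=T_n$ *admissible* if
$$\lambda_T\to\infty,\qquad \lambda_T=o(n).$$
Such radii exist, because $\lambda_{t+1}/\lambda_t\to(1-\delta)/\delta$ when $t/n\to\delta$. There are at most $2^r$ correctable patterns, so $P_{\rm e}^{\rm ml}\ge(|B_T|-2^r)P_T$. Hence, as in Evseev's lemma [15], every $H$ satisfies
$$0\le P_{\rm e}^T-P_{\rm e}^{\rm ml}\le 2^rP_T\le \frac{P_{\rm e}^{\rm ml}}{\lambda_T-1}. \tag{3}$$

For $F:\mathbb F_2^n\to\mathbb R$ we use the transform pair
$$F^\perp(w)=\nu\sum_cF(c)(-1)^{w\cdot c},\qquad F(c)=\nu^\perp\sum_wF^\perp(w)(-1)^{w\cdot c}.$$
Each word $c$ has measure $\nu$ and each dual word $w$ has measure $\nu^\perp$. Norms refer to these measures, so $\|F\|_2=\|F^\perp\|_2$. If $F$ is radial, that is, depends only on the weight, then $F(j)$ denotes its value at weight $j$.

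Let $I_t(c)=|B_t\cap(B_t+c)|$ and $\hat B_t(w)=\sum_{e\in B_t}(-1)^{w\cdot e}$. The influence of a codeword and of a dual word on the error probability will be measured by
$$f=\frac12\sum_{t\le T}a_te^{-\lambda_t}I_t,\qquad f^\perp=\frac\nu2\sum_{t\le T}a_te^{-\lambda_t}\hat B_t^2. \tag{4}$$

Finally, for $\zeta\in(0,1)$ and $\mu>0$, let $\xi_i$, $i\in\mathbb Z$, be independent Poisson variables with means $\mu\zeta^{-\alpha i}$. The semistable laws of index $\alpha$ that we need are
$$L_{\alpha,\zeta,\mu}=\sum_i\zeta^i\xi_i\quad(0<\alpha<1),\qquad L_{\alpha,\zeta,\mu}=\sum_i\zeta^i(\xi_i-\mathbb E\xi_i)\quad(1<\alpha<2).$$

## III. Limit Laws at Fixed Rate

Throughout this section $P_{\rm e}=P_{\rm e}^T$ with $T$ admissible. Let $\bar x\in(0,1/2)$ solve
$$(1-\bar x)(1-2\bar x)=(1-2\delta)^2.$$
Substitution shows that $\delta<\bar x<4\delta/3$. Define
$$\delta_*=\min\Big\{\frac{z^2}{1+z^2},\ \bar x\Big\},\qquad \omega_*=\frac12-\sqrt{\delta_*(1-\delta_*)}.$$

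**Theorem 1.** *For every $R\in(0,1)$, $\operatorname{Var}(P_{\rm e})\sim\|f\|_2^2$. If*
$$R_{\rm gv}(\delta_*)<R<R_{\rm lp}(\delta_*),$$
*then*
$$\frac{P_{\rm e}-\mathbb EP_{\rm e}}{\sqrt{\operatorname{Var}(P_{\rm e})}}\xrightarrow{\rm (d)}\mathcal N(0,1).$$
*If $R<R_{\rm gv}(\delta_*)$ or $R>R_{\rm lp}(\delta_*)$, the same ratio tends to $0$ in probability.*

*Proof:* Sec. V-A.

The reason for the two bounds is the following. The variance is carried by words of relative weight $\delta_*$. By Parseval's identity, it is equally carried by dual words of relative weight $\omega_*$ or $1-\omega_*$. A Gaussian limit requires a typical code to have many words of the first kind, which is the condition $R>R_{\rm gv}(\delta_*)$. It also requires the dual code to have many words of the second kind, which is the condition $R<R_{\rm lp}(\delta_*)$.

In the Gaussian window we put $\sigma_n=\|f\|_2$. The next two theorems identify the smaller scales $\sigma_n$ that are correct outside it.

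Let $\varepsilon_j$ be the error probability of a code with two words at distance $j$, with fair tie-breaking. As is well known,
$$\varepsilon_{2i-1}=\varepsilon_{2i}\sim \frac{z^{2i}}{2(1-2p)\sqrt{\pi i}}. \tag{5}$$

**Theorem 2.** *Let $R<R_{\rm gv}(\delta_*)$, which is equivalent to*
$$\alpha:=\frac{\log(\delta/(1-\delta))}{\log z}<2.$$
*Let $d_n$ be the least even integer with $\mu_n:=\nu\binom{n+1}{d_n}\ge1$, and put $\sigma_n=\varepsilon_{d_n}$. Along any subsequence on which $\mu_n\to\mu$:*

*(a) if $\alpha<1$, then $P_{\rm e}/\sigma_n\xrightarrow{\rm (d)}L_{\alpha,z^2,\mu}$;*

*(b) if $1<\alpha<2$, then $(P_{\rm e}-\mathbb EP_{\rm e})/\sigma_n\xrightarrow{\rm (d)}L_{\alpha,z^2,\mu}$.*

*Proof:* Sec. V-B.

Let $y(\tau,\omega)$ be the largest modulus of a root of $(1-\omega)y^2-(1-2\tau)y+\omega$, and put
$$\zeta(\omega)=\max\Big\{\frac{1-z}{1+z},\ y(\delta,\omega)^2\Big\},\qquad \alpha^\perp=\frac{\log(\delta^\perp/(1-\delta^\perp))}{\log\zeta(\delta^\perp)}.$$

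**Theorem 3.** *Let $R>R_{\rm lp}(\delta_*)$. Then $1<\alpha^\perp<2$. Let $d_n^\perp$ be the least integer with $\mu_n:=\nu^\perp\binom{n+1}{d_n^\perp}\ge1$, and put $\sigma_n=f^\perp(d_n^\perp)$. Along any subsequence on which $\mu_n\to\mu$,*
$$\frac{P_{\rm e}-\mathbb EP_{\rm e}}{\sigma_n}\xrightarrow{\rm (d)}L_{\alpha^\perp,\,\zeta(\delta^\perp),\,\mu}.$$

*Proof:* Sec. V-B.

In both theorems $\mu_n$ is bounded, so all subsequential limits are described. The Poisson variables have a concrete meaning. In Theorem 2, $\xi_i$ counts the codewords of weight $d_n+2i-1$ or $d_n+2i$. In Theorem 3, it counts the dual words of weight $d_n^\perp+i$ or $n+1-d_n^\perp-i$.

As a numerical illustration, take $p=0.3$, where the capacity is about $0.119$.

| Rate (approximate) | Limit law | Generated by |
|---|---|---|
| $0$ to $0.0014$ | semistable, index below 1 | lightest codewords |
| $0.0014$ to $0.0055$ | semistable, index in $(1,2)$ | lightest codewords |
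| $0.0055$ to $0.020$ | Gaussian | many words |
| $0.020$ to $0.11$ | semistable, index in $(1,2)$ | extreme dual words |
| above $0.11$ | Gaussian | many words |

The law of the error exponent $E_n=-\frac1n\log P_{\rm e}$ follows.

**Corollary 1.** *Let $Z$ be the limit in the Gaussian case of Theorem 1, in Theorem 2(b), or in Theorem 3. Then, along the same subsequences, $\sigma_n=o(\mathbb EP_{\rm e})$ and*
$$\frac{n\ln2\;\mathbb EP_{\rm e}}{\sigma_n}\Big(E_n+\frac1n\log\mathbb EP_{\rm e}\Big)\xrightarrow{\rm (d)}-Z.$$
*In Theorem 2(a), $nE_n+\log\sigma_n\xrightarrow{\rm (d)}-\log L_{\alpha,z^2,\mu}$.*

*Proof:* The support of $Z$ is unbounded below. In the semistable cases this holds because $\sum_{i\ge0}\zeta^i\mathbb E\xi_i=\infty$. Since $(P_{\rm e}-\mathbb EP_{\rm e})/\sigma_n\ge-\mathbb EP_{\rm e}/\sigma_n$, we get $\mathbb EP_{\rm e}/\sigma_n\to\infty$, and we may expand the logarithm. The last claim holds because $L_{\alpha,z^2,\mu}>0$ almost surely. ∎

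## IV. Maximum-Likelihood Decoding

By (3), Theorem 2(a) holds for $P_{\rm e}^{\rm ml}$ with no further condition. In the other regimes the fluctuations are much smaller than the mean, so more is needed.

Let $E_{\rm fl}=\lim-\frac1n\log\sigma_n$. In terms of the explicit functions $\phi,\phi^\perp$ defined in (7) below,
$$E_{\rm fl}=\begin{cases}-\delta\log z,&R<R_{\rm gv}(\delta_*),\\ \frac12\big(1-R-h(\delta_*)\big)-\phi(\delta_*),&R_{\rm gv}(\delta_*)<R<R_{\rm lp}(\delta_*),\\ -\phi^\perp(\delta^\perp),&R>R_{\rm lp}(\delta_*).\end{cases}$$

**Theorem 4.** *Let $R$ be in one of these three regimes, and compute $f$ with the least $T$ such that $\lambda_T\ge\sqrt n$. Theorems 1–3 and Corollary 1 hold for $P_{\rm e}=P_{\rm e}^{\rm ml}$ provided that*
$$E_{\rm fl}<\begin{cases}D(\delta\|p)+R/4,&R<R_{\rm lp}(\delta_*),\\ D(\delta\|p),&R>R_{\rm lp}(\delta_*).\end{cases} \tag{6}$$
*Condition (6) holds whenever $R\ge1/2$ or $p\le0.03$.*

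*Proof:* Sec. V-C.

Condition (6) also covers part of the dual regime. For instance, at $p=0.4$ and $R=0.002$ one finds $\alpha^\perp\approx1.93$, $E_{\rm fl}\approx0.0136$ and $D(\delta\|p)\approx0.0160$. We expect that (6) can be removed, but do not prove this.

## V. Proofs of Theorems

The plan is to replace $P_{\rm e}-\mathbb EP_{\rm e}$ by the linear statistic $S(f)$, where
$$S(F)=\sum_{c\ne0}F(c)\big(\mathbb 1\{Hc=0\}-\nu\big)=\sum_{u\ne0}\big(F^\perp(H^{\sf T}u)-\mathbb EF^\perp(H^{\sf T}u)\big).$$
The two forms agree because $\mathbb 1\{Hc=0\}-\nu=\nu\sum_{u\ne0}(-1)^{u^{\sf T}Hc}$. In each form the summands are pairwise independent.

**Lemma 1.** *We have $\operatorname{Var}S(F)=(1-\nu)\nu\sum_{c\ne0}F(c)^2$. For $1\le a\le2$,*
$$\mathbb E|S(F)|\le3\min\{\|F\|_a,\|F^\perp\|_a\}.$$
*For $0<a\le1$ and $F\ge0$, $\ \mathbb E\big(\sum_{c\in\mathcal C_n\setminus0}F(c)\big)^a\le\|F\|_a^a$.*

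*Proof:* The variance follows from pairwise independence. Suppose $\|F\|_a=1$ with $1\le a\le 2$. The part of $F$ where $|F|>1$ has 1-norm at most 1, and contributes at most 2. The rest has 2-norm at most 1, and contributes at most 1. The same argument applies to $F^\perp$. The last claim follows from subadditivity of $x^a$. ∎

The linearization rests on the following statement about an arbitrary set.

**Lemma 2.** *Let $r\ge2$ and let $B\subseteq\mathbb F_2^n$ be nonempty. Put*
$$\lambda=\nu|B|,\quad U=1-\nu|HB|,\quad \kappa(c)=\nu|B\cap(B+c)|,\quad m_i(B)=\nu\sum_c\kappa(c)^i.$$
*Define $F_B$ by $F_B^\perp=e^{-\lambda}\big(\cosh(\nu\hat B)-1\big)$. Then*
$$\Big(\mathbb E\big[(U-\mathbb EU-S(F_B))^2\big]\Big)^{1/2}\le60\,e^{5\lambda}\sqrt{m_3(B)}.$$

*Proof:* Appendix A.

We write $U_t$ and $\kappa_t$ when $B=B_t$. Note that $\kappa^\perp=(\nu\hat B)^2$.

To describe the exponents, let $\ell(\tau)=\tau\log p+(1-\tau)\log(1-p)$, and put
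$$J(\tau,x)=x+(1-x)h\Big(\frac{\tau-x/2}{1-x}\Big),\qquad K(\tau,\omega)=h(\tau)+\int_0^\omega\log y(\tau,u)\,du.$$
For $0\le x\le2\delta$ and $0\le\omega\le1/2$, define
$$\phi(x)=\max_{x/2\le\tau\le\delta}\{\ell(\tau)+J(\tau,x)\},\qquad \phi^\perp(\omega)=R-1+\max_{0\le\tau\le\delta}\{\ell(\tau)+2K(\tau,\omega)\}. \tag{7}$$

**Lemma 3.** *The following hold uniformly in $t\le\delta n+o(n)$.*

*(a) We have $I_t(j)\doteq2^{nJ(t/n,j/n)}$ for $j\le2t$, and $I_t(j)=0$ otherwise. The functions $h+2\phi$ and $h+2J(\delta,\cdot)$ are strictly concave, with maximizers $\delta_*$ and $\bar x$ respectively.*

*If $\delta>\delta_*$, then $h+\alpha\phi$ has the unique maximizer $\delta$. In that case, for $x=j/n$ near $\delta$, the maximum defining $\phi(x)$ is attained at a single point, which is less than $\delta$. Moreover $\phi(x)=x\log z$ and $f(j)\sim\varepsilon_j$.*

*(b) We have $|\hat B_t(j)|=|\hat B_t(n+1-j)|$ for $1\le j\le n$, and $|\hat B_t(j)|\,\dot\le\,2^{nK(t/n,\omega)}$ with $\omega=\min\{j,n-j\}/n$. The function $h+2\phi^\perp$ has the unique maximizer $\omega_*$, and $h+\alpha^\perp\phi^\perp$ has the unique maximizer $\delta^\perp$. Always $\alpha^\perp>1$, and $\alpha^\perp<2$ if and only if $\delta^\perp>\omega_*$.*

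*For $j/n$ near $\omega_*$ or $\delta^\perp$,*
$$f^\perp(j)\doteq2^{n\phi^\perp(j/n)},\qquad f^\perp(j+1)/f^\perp(j)=\zeta(j/n)+o(1).$$

*(c) For fixed $\gamma>0$, we have $\kappa_t(j)\ll1$ if $j\ge\gamma n$, and $\kappa_t^\perp(j)\ll1$ if $\gamma n\le j\le(1-\gamma)n$.*

*Proof:* Appendix B.

Put $g_t=a_tI_t$. Since $\lambda_T=o(n)$ and all terms in (4) are nonnegative, $f\doteq\max_tg_t$ and $f^\perp\doteq\max_tg_t^\perp$ pointwise. Define
$$M_t=(2^ra_t)^2m_3(B_t)=\nu\sum_cg_t(c)^2\kappa_t(c).$$

By (2), $P_{\rm e}-\mathbb EP_{\rm e}=\sum_{t\le T}2^ra_t(U_t-\mathbb EU_t)$. We apply Lemma 2 to each term. The transform of $F_{B_t}-\frac12e^{-\lambda_t}\kappa_t$ lies between $0$ and $(\kappa_t^\perp)^2$. Its 1-norm is therefore at most $m_2(B_t)$. Also $m_2\le\sqrt{m_1m_3}=\lambda\sqrt{m_3}$.

With Lemma 1, the remainder $\mathcal E=P_{\rm e}-\mathbb EP_{\rm e}-S(f)$ thus satisfies
$$\mathbb E|\mathcal E|\ \dot\le\ \max_{t\le T}\sqrt{M_t},\qquad (\mathbb E\mathcal E^2)^{1/2}\ \dot\le\ \max_{t\le T}\big(\sqrt{M_t}+\|g_t^\perp\kappa_t^\perp\|_2\big). \tag{8}$$

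### A. Proof of Theorem 1

We use a central limit theorem for linear statistics.

**Lemma 4.** *Let $F=F_n$ be radial with $\|F\|_2=1$. Suppose that $|c|/n\to x$ in probability under the law $\nu F^2$, and that $\min\{|w|,n-|w|\}/n\to\omega$ in probability under the law $\nu^\perp(F^\perp)^2$. If $\delta<x<1/2$ and $\omega>\delta^\perp$, then $S(F)\xrightarrow{\rm (d)}\mathcal N(0,1)$.*

*Proof:* Appendix C.

By Lemma 3(a), all but an exponentially small fraction of $\|f\|_2^2$ comes from any given neighbourhood of relative weight $\delta_*$. By Lemma 3(b), the same holds for $\|f^\perp\|_2^2$ and the relative weights $\omega_*$ and $1-\omega_*$.

On these neighbourhoods $\kappa_t$ and $\kappa_t^\perp$ are exponentially small, by Lemma 3(c). Elsewhere they are at most $\lambda_T^2$. Hence (8) gives $\mathbb E\mathcal E^2\ll\|f\|_2^2$, and so $\operatorname{Var}(P_{\rm e})\sim\|f\|_2^2$.

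The Gaussian window is exactly the condition $\delta<\delta_*$ and $\delta^\perp<\omega_*$. There, Lemma 4 applies to $f/\|f\|_2$.

If $\delta>\delta_*$, write $f=f'+f''$, where $f'$ is the restriction to weights below $n(\delta+\delta_*)/2$. This set has measure $o(1)$, so $\|f'\|_1=o(\|f\|_2)$ by Cauchy–Schwarz. Also $\|f''\|_2=o(\|f\|_2)$. Lemma 1 gives $\mathbb E|S(f)|=o(\|f\|_2)$. If $\delta^\perp>\omega_*$, split $f^\perp$ in the same way, using $\min\{|w|,n-|w|\}$ in place of the weight. ∎

### B. Proofs of Theorems 2 and 3

Since $\bar x>\delta$, the condition $\delta>\delta_*$ means $\delta/(1-\delta)>z^2$, that is, $\alpha<2$. The condition $R>R_{\rm lp}(\delta_*)$ means $\delta^\perp>\omega_*$, which gives $1<\alpha^\perp<2$ by Lemma 3(b).

We treat the two theorems together with the following notation.

- In Theorem 2, let $(a,\zeta)=(\alpha,z^2)$, and let $\mathcal A_i$ be the set of words of weight $d_n+2i-1$ or $d_n+2i$. The kernel $F$ is $\varepsilon_{|c|}$ in part (a) and $f$ in part (b). Let $N_i=|\mathcal C_n\cap\mathcal A_i|$.
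- In Theorem 3, let $(a,\zeta)=(\alpha^\perp,\zeta(\delta^\perp))$, and let $\mathcal A_i$ be the set of dual words of weight $d_n^\perp+i$ or $n+1-d_n^\perp-i$. The kernel $F$ is $f^\perp$. Let $N_i$ count the $u\ne0$ with $H^{\sf T}u\in\mathcal A_i$.

For fixed $i$, the measure of $\mathcal A_i$ tends to $\mu\zeta^{-ai}$. By (5) and Lemma 3, $F/\sigma_n\to\zeta^i$ on $\mathcal A_i$.

*1) Poisson counts.* We use the following law of large numbers.

$(\star)$ If $c,c'$ are independent random words with permutation-invariant laws, and $1-2|c|/n\to b$ and $1-2|c'|/n\to b'$ in probability, then $1-2|c+c'|/n\to bb'$ in probability.

Fix $I$. By $(\star)$, a sum of two or more independent uniform words from the classes with $|i|\le I$ is, with probability $1-o(1)$, nonzero and outside these classes. Hence linearly dependent tuples contribute $o(1)$ to each joint factorial moment of $(N_i)_{|i|\le I}$. Linearly independent tuples contribute the product of the corresponding measures, up to $o(1)$. Therefore $(N_i)_{|i|\le I}\xrightarrow{\rm (d)}(\xi_i)_{|i|\le I}$; compare [9].

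*2) Other weights.* Choose $\epsilon>0$ so that $a\pm\epsilon$ lie in the same interval, $(0,1)$ or $(1,2)$, as $a$. Then choose $\gamma>0$ small. For $|i|\le\gamma n$, the ratio of the measures of consecutive classes is close to $\zeta^{-a}$, and the ratio of the kernel values is close to $\zeta$.

Consider the $(a+\epsilon)$-norm of $F/\sigma_n$ on the classes $I<i\le\gamma n$, and its $(a-\epsilon)$-norm on the classes $-\gamma n\le i<-I$. Both are controlled by tails of geometric series. They tend to $0$ as $I\to\infty$, uniformly in large $n$. On the remaining words, the $a$-norm of $F/\sigma_n$ is exponentially small, by the uniqueness of the maximizers in Lemma 3. For the kernel $\varepsilon_j\le z^j$, use instead that $h(x)+\alpha x\log z$ is maximized only at $\delta$.

Lemma 1 and Step 1 now show that $S(f)/\sigma_n$ has the stated limit when $a>1$. When $a<1$, they show that $\sum_{c\in\mathcal C_n\setminus0}\varepsilon_{|c|}/\sigma_n$ has the stated limit.

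*3) The remainder in Theorem 2(a).* Break ML ties by a random order of the codewords. The event $A_c$ that $c$ beats the transmitted word $0$ has probability $\varepsilon_{|c|}$. So $P_{\rm e}^{\rm ml}\le\sum_{c\in\mathcal C_n\setminus0}\varepsilon_{|c|}$. The Bhattacharyya bound gives $\mathbb P(A_c\cap A_{c'})\le z^{|c+c'|}$.

By $(\star)$ and a first-moment bound, with probability $1-o(1)$ any two codewords in the classes $|i|\le I$ are at distance $(2\delta(1-\delta)+o(1))n$. This exceeds $\delta n$ by a linear amount. Bonferroni's inequality gives
$$P_{\rm e}^{\rm ml}/\sigma_n\ge\sum_{|i|\le I}\zeta^iN_i-o(1)$$
in probability. Step 2 and (3) complete the proof of part (a).

*4) The remainder in Theorem 2(b).* By (8), it suffices to show $\max_tM_t\ll\sigma_n^2$. Put
$$G(c,c')=a_t|B_t\cap(B_t+c)\cap(B_t+c')|.$$
Direct counting gives
$$M_t=\nu^2\sum_{c,c'}G(c,c')^2,\qquad \nu\sum_{c'}G(c,c')=\lambda_tg_t(c),\qquad G(c,c')\le\min\{g_t(c),g_t(c')\}.$$
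For $\theta>0$, separate the pairs on which both $g_t(c)$ and $g_t(c')$ exceed $\theta$. Then
$$M_t\le2\lambda_t\,\nu\!\!\sum_{g_t\le\theta}\!g_t^2+\Big(\nu\!\!\sum_{g_t>\theta}\!g_t\Big)^2\le2\lambda_t\theta^{2-\alpha}\|g_t\|_\alpha^\alpha+\theta^{2-2\alpha}\|g_t\|_\alpha^{2\alpha}.$$
The choice $\theta=\lambda_t^{-1/\alpha}\|g_t\|_\alpha$ yields
$$M_t\le3\lambda_t^{2-2/\alpha}\|g_t\|_\alpha^2.$$
By Lemma 3(a), $\|g_t\|_\alpha\,\dot\le\,\sigma_n$. Moreover $\|g_t\|_\alpha\ll\sigma_n$ unless $t/n$ is near a single point less than $\delta$. Near that point $\lambda_t\ll1$. This proves the claim.

*5) The remainder in Theorem 3.* Define $b\in(1,\infty)$ by $2/\alpha^\perp+1/b=2$. Fourier inversion and Young's inequality give
$$M_t=(\nu^\perp)^2\sum_{w,w'}g_t^\perp(w)\,g_t^\perp(w')\,\kappa_t^\perp(w+w')\le\|g_t^\perp\|_{\alpha^\perp}^2\,\|\kappa_t^\perp\|_b.$$
By Lemma 3(b), $\|g_t^\perp\|_{\alpha^\perp}\,\dot\le\,\sigma_n$.

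The dual words with $\min\{|w|,n-|w|\}\le\delta^\perp n/2$ have exponentially small total measure, and $\kappa_t^\perp\le\lambda_T^2$ on them. On the other words $\kappa_t^\perp\ll1$, while $\|\kappa_t^\perp\|_1=\lambda_t$. Hence $\|\kappa_t^\perp\|_b\ll1$ and $\max_tM_t\ll\sigma_n^2$. By (8), the proof is complete. ∎

### C. Proof of Theorem 4

Lemma 2 is too weak when $\lambda_t$ is of order $n$. For such radii we use a different expansion, all of whose terms are nonnegative. Let $t_0$ be the largest radius with $\lambda_{t_0}\le1$.

**Lemma 5.** *For every $\gamma>0$, all large $n$, and all $t$ with $\lambda_t\ge\sqrt n$,*
$$\operatorname{Var}U_t\le e^{-\sqrt n/10}\,m_2(B_{t_0})+2^{-k/2+\gamma n}.$$

*Proof:* Appendix D.

If $R>R_{\rm lp}(\delta_*)$, then (3) and (6) give
$$0\le P_{\rm e}^T-P_{\rm e}^{\rm ml}\le2^rP_T\doteq2^{-nD(\delta\|p)}\ll\sigma_n.$$

Otherwise, write $P_{\rm e}^T-P_{\rm e}^{\rm ml}=2^r\sum_{t>T}P_t(U_{t-1}-U_t)$. The $P_t$ decrease geometrically, and $\|g_{t_0}\|_2=2^ra_{t_0}\sqrt{m_2(B_{t_0})}$. By Lemma 5, the standard deviation of this difference is at most
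$$o(\|g_{t_0}\|_2)+2^{-n(D(\delta\|p)+R/4-\gamma)}.$$
In the Gaussian window, $\|g_{t_0}\|_2\le2e\sigma_n$. When $\delta>\delta_*$, the norm $\|g_{t_0}\|_2$ is carried by relative weight $\bar x>\delta$. Since $h+2\phi$ is smaller at $\bar x$ than at $\delta$, we get $\|g_{t_0}\|_2\ll\sigma_n$.

So under (6) the standard deviation of $P_{\rm e}^T-P_{\rm e}^{\rm ml}$ is $o(\sigma_n)$ in all regimes. Since $\sigma_n=O(\|f\|_2)$, all the centred conclusions transfer to $P_{\rm e}^{\rm ml}$. Theorem 2(a) transfers by (3). It remains to verify (6) in the two stated cases.

*1) Rates $R\ge1/2$.* Here $\delta<1/9$, so $(1-2\omega_*)^2<4\bar x<16\delta/3<0.64$. The quantity $1-h(\omega)$ is a convex function of $(1-2\omega)^2$ that vanishes at $0$. Using also the concavity of $h$,
$$1-h(\omega_*)\le\frac{1-h(0.1)}{0.64}\cdot\frac{16\delta}3<4.5\,\delta<9h(1/9)\,\delta\le h(\delta).$$
Thus $R<R_{\rm lp}(\delta_*)$.

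The function $\delta\mapsto J(\delta,\delta)$ is concave and vanishes at $0$. Hence $J(\delta,\delta)\ge(1+8h(1/16))\delta>3.5\,\delta$. We showed above that $\|g_{t_0}\|_2=O(\sigma_n)$. Keeping only relative weight $\delta$ in this norm gives
$$E_{\rm fl}-D(\delta\|p)\le h(\delta)-J(\delta,\delta)\le\log(1+2^{-3.5})<\tfrac18\le \tfrac R4.$$

*2) Channels with $p\le0.03$, at rates $R<1/2$.* Here $\delta>0.11>z^2/(1+z^2)$, so $E_{\rm fl}=-\delta\log z$. Condition (6) becomes
$$\tfrac54h(\delta)+\delta\log(p/z)+(1-\delta)\log(1-p)<\tfrac14.$$
The left side is at most $\frac54\log\big(1+(p/z)^{4/5}\big)$. This is below $0.242$, because $p/z<0.088$. ∎

## Appendix

### A. Proof of Lemma 2

Let $b=\mathbb 1_B/|B|$, and let $e_1,e_2,\dots$ be independent and uniform on $B$. Write $e_A=\sum_{i\in A}e_i$, and put
$$\beta=|B|^2\sum_c(b*b)(c)^3=m_3/\lambda^4.$$

*1) Two subset sums.* For distinct sets $A,A'$ of odd sizes at least 3, we claim that
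$$\mathbb P(e_A\in B,\ e_{A'}\in B)\le\beta. \tag{9}$$
The probability equals $|B|^2\sum b^{*i}\,b^{*i'}\,b^{*i''}$. Here $i\le i'\le i''$ are the numbers $|A\cap A'|$, $|A\setminus A'|+1$ and $|A'\setminus A|+1$ in increasing order. Any two of them have sum at least 4.

If $i\ge2$, then (9) follows from Hölder's inequality, since convolution with $b$ contracts the 3-norm. If $i\le1$, Jensen's and Hölder's inequalities give
$$\sum b^{*i}\,(b^{*i'})^2\le\sum b^{*2}\,\big(b^{*(i+i'-2)}\big)^2\le\sum(b^{*2})^3.$$
The same holds with $i''$ in place of $i'$, and Cauchy–Schwarz gives (9).

*2) Broken circuits.* We use Whitney's cancellation [16]. Let $\mathcal B$ be a totally ordered set of nonzero binary vectors. For $N\subseteq\mathcal B$, let
$$X(N)=\big\{v\in\mathcal B:\ v\in\operatorname{span}\{e\in N:e>v\}\big\}.$$
For every linear map $G$,
$$\mathbb 1\{0\notin G\mathcal B\}=\sum_{N:\,X(N)=\emptyset}(-1)^{|N|}\,\mathbb 1\{GN=0\}. \tag{10}$$
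Indeed, in the full inclusion–exclusion sum, adding or removing $\max X(N)$ reverses the sign. It preserves both the span of $N$ and $\max X(N)$. Note that $N$ is linearly independent exactly when $X(N)\cap N=\emptyset$.

Expand $U$ in the characters $(-1)^{\operatorname{tr}(Y^{\sf T}H)}$, $Y\in\mathbb F_2^{r\times n}$. Let $U^{(d)}$ be the part with $\operatorname{rank}Y=d$, and put $W_d=\mathbb E[(U^{(d)})^2]$.

*3) Rank one.* We have $U=\mathbb P_s(s\notin HB)$ for a uniform syndrome $s$. Apply (10) to $\mathcal B=B\times\{1\}$ and $G=[H\,|\,s]$, and average over $s$.

A nonempty $N$ contributes $(-1)^{|N|}\nu\,\mathbb 1\{V\subseteq\mathcal C_n\}$. Here $V$ is the space of even subset sums of $N$, of dimension $|N|-1$. The rank-one part of $\mathbb 1\{V\subseteq\mathcal C_n\}$ is $\nu^{\dim V-1}S(\mathbb 1_V)$. Hence $U^{(1)}=S(F_1)$, where
$$F_1(c)=\frac1\nu\sum_{j\ge2}\frac{(-\lambda)^j}{j!}\sum_{\emptyset\ne A\subseteq[j],\ |A|\text{ even}}\mathbb P(e_A=c,\ \mathcal G_j).$$
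In this formula $\mathcal G_j$ is the event that $e_1,\dots,e_j$ are distinct and give a set with $X(N)=\emptyset$.

If $\mathcal G_j$ is dropped, the series sums to
$$\frac{e^{-\lambda}}{\nu}\sum_{l\ge2\text{ even}}\frac{\lambda^l}{l!}\,b^{*l}=F_B.$$
For $j=2$, dropping $\mathcal G_j$ changes only the value at $c=0$, which $S$ ignores. For $j\ge3$, failure of $\mathcal G_j$ implies $e_{A'}\in B$ for some $A'\subseteq[j]$ of odd size at least 3.

Let $(e_i')$ be an independent copy of $(e_i)$, and fix $i\in A$. Integrating out $e_i'$ and using (9),
$$\sum_c\mathbb P(e_A=c,\ e_{A'}\in B)^2\le\frac{\mathbb P\big(e_A+e'_{A\setminus\{i\}}\in B,\ e_{A'}\in B\big)}{|B|}\le\frac\beta{|B|}.$$
The $L^2$ norm of $U^{(1)}-S(F_B)$ is therefore at most
$$\sum_{j\ge3}\frac{(4\lambda)^j}{j!}\sqrt{\beta/\lambda}\le11\sqrt\lambda\,e^{4\lambda}\sqrt{m_3}. \tag{11}$$

*4) Higher ranks.* Let $H^{(i)}$ be $H$ with its last $i$ rows resampled, and put $\rho_i=\mathbb E[U(H)U(H^{(i)})]$. Since $U$ is invariant under invertible row operations,
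$$\rho_i=\sum_dW_d\prod_{l=0}^{d-1}\frac{2^{r-i}-2^l}{2^r-2^l}.$$
The combination $\rho_0-3\rho_1+2\rho_2$ annihilates affine functions of $2^{-i}$, and in particular the terms $d=0,1$. For $d\ge2$, the coefficient of $W_d$ in it is at least $1-3\cdot2^{-d}\ge1/4$. Thus
$$\sum_{d\ge2}W_d\le4(\rho_0-3\rho_1+2\rho_2).$$

Now $\rho_i=\mathbb P(s\notin HB,\ s'\notin H^{(i)}B)$ for independent uniform $s,s'$. Let $\mathcal B=B\times\{(1,0),(0,1)\}$. Lift $v=(e,1,0)$ to $\bar v=(e,1,0,0)\in\mathbb F_2^{2n+2}$, and $v=(e,0,1)$ to $\bar v=(0,0,e,1)$. Then $\rho_i$ is the probability that no $v\in\mathcal B$ has both $Gv=0$ and $G'\bar v=0$. Here $G$ and $G'$ are independent uniform matrices with $r-i$ and $i$ rows.

Condition on $G'$ and apply (10) to $\{v\in\mathcal B:G'\bar v=0\}$. Independent sets have independent lifts, so
$$\rho_i=\sum_{N\subseteq\mathcal B\text{ independent}}(-\nu)^{|N|}\ \mathbb P\big(G'\bar v\ne0\text{ for all }v\in X(N)\ \big|\ G'\bar N=0\big).$$
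If $|X(N)|\le1$, the conditional probability is $1$, $0$ or $1-2^{-i}$. These terms are annihilated.

If $|X(N)|\ge2$, then $|N|\ge4$, and two distinct odd subsets of $N$ of size at least 3 have sums in $\mathcal B$. By (9), there are at most $(2|B|)^j4^j\beta/j!$ such sets of size $j$. Each contributes at most $3\nu^j$ in absolute value. Hence
$$\sum_{d\ge2}W_d\le12\beta\sum_{j\ge4}\frac{(8\lambda)^j}{j!}\le2048\,e^{8\lambda}m_3.$$
Together with (11), this proves the lemma. ∎

### B. Proof of Lemma 3

*1) Part (a).* Let $|c|=j$, and let $e$ have $i$ ones on the support of $c$. Then $e\in B_t\cap(B_t+c)$ exactly when $e$ has at most $t-\max\{i,j-i\}$ ones elsewhere. This gives the estimate of $I_t$, in fact for all $t\le n/2$.

With $\eta=(\tau-x/2)/(1-x)$,
$$\ell(\tau)+J(\tau,x)=x\log z-(1-x)D(\eta\|p),\qquad \partial_xJ=\tfrac12\log\big(4\eta(1-\eta)\big)<0.$$
So the maximum defining $\phi$ is attained only at
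$$\eta(x)=\min\Big\{p,\frac{\delta-x/2}{1-x}\Big\},$$
and $\phi'(x)=\frac12\log\big(4\eta(x)(1-\eta(x))\big)$ is nonincreasing. The stationarity equation of $h+2\phi$ is
$$\frac x{1-x}=\min\Big\{z^2,\ 1-\frac{(1-2\delta)^2}{(1-x)^2}\Big\}.$$
Its solution is $\delta_*$. The second branch alone gives $\bar x$.

If $\delta>\delta_*$, then $\delta/(1-\delta)>z^2>2p$. So for $x$ near $\delta$ we have $\eta(x)=p$, and the maximizing $\tau$ is less than $\delta$. It follows that $h+\alpha\phi$ is stationary at $\delta$.

Finally, with $P_{n+1}$ read as $0$,
$$\varepsilon_j=\tfrac12\sum_e\min\{P_{|e|},P_{|e+c|}\}=\tfrac12\sum_{t\le n}(P_t-P_{t+1})I_t(j).$$
The terms with $t\ge n/2$ total at most $z^n$. Both this sum and $f(j)$ are therefore dominated by radii with $\lambda_t\ll1$. Hence $f(j)\sim\varepsilon_j$.

*2) Krawtchouk asymptotics.* These are classical [14], [17]; we recall the argument. Put $N=n-1$, and let $Q_t(j)$ be the coefficient of $s^t$ in $(1-s)^j(1+s)^{N-j}$. Then $\hat B_t(j)=Q_t(j-1)$, which gives the stated symmetry. Also
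$$(N-j)Q_t(j+1)+jQ_t(j-1)=(N-2t)Q_t(j),\qquad \binom NjQ_t(j)^2\le2^N\binom Nt. \tag{12}$$

Call $(\tau,\omega)\in[0,1/2)^2$ *regular* if $(1-2\tau)^2>4\omega(1-\omega)$. At regular points $y$ is the larger of two real roots, and is nonincreasing in both variables. At other points $y=\sqrt{\omega/(1-\omega)}$.

By (12), the ratios $y_j=Q_t(j+1)/Q_t(j)$ satisfy $y_j=(N-2t-j/y_{j-1})/(N-j)$. This increasing map has the fixed point $y_j^*=y(t/N,j/N)$. On compact sets of regular points it contracts $[y_j^*,\infty)$ uniformly. Since $y_0=y_0^*$, induction gives $0\le y_j-y_j^*=O(1/n)$. Thus $Q_t(j)\doteq2^{nK}$ at regular points.

At regular points put $s=(1-y)/(1+y)$. Differentiation in $\omega$ verifies that
$$K=\omega\log(1-s)+(1-\omega)\log(1+s)-\tau\log s,$$
and this expression is stationary in $s$. On the boundary of the regular region it equals $\frac12(1+h(\tau)-h(\omega))$. By the definition of $K$, the latter formula persists at all nonregular points. So the inequality in (12) and continuity give the uniform upper bound in (b).

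*3) The dual maximizers.* Put $s=\sqrt{\tau/(1-\tau)}$ at nonregular points. Then $\partial_\tau K=-\log s$ everywhere, and $s$ is continuous and strictly increasing in $\tau$. So the maximum defining $\phi^\perp$ is attained only at $\tau(\omega)=\min\{\delta,\tau_0\}$, where $s(\tau_0,\omega)^2=p/(1-p)$.

Since $y(\tau_0,\omega)^2=\max\{\frac{1-z}{1+z},\frac\omega{1-\omega}\}$ and $y$ is nonincreasing in $\tau$,
$$y(\tau(\omega),\omega)^2=\zeta(\omega),\qquad (\phi^\perp)'(\omega)=\log\zeta(\omega).$$

Let $A(\omega)=\log\frac\omega{1-\omega}\big/\log\zeta(\omega)\ge1$. It exceeds 1 exactly when $(\tau(\omega),\omega)$ is regular. While it exceeds 1, it decreases strictly and continuously from $\infty$. We have
$$(h+a\phi^\perp)'(\omega)=\Big(1-\frac a{A(\omega)}\Big)\log\frac{1-\omega}\omega.$$
So for $a>1$, the unique maximizer of $h+a\phi^\perp$ is the solution of $A(\omega)=a$. By (1), the point $(\delta,\delta^\perp)$ is regular, and hence $\alpha^\perp=A(\delta^\perp)>1$.

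To solve $A(\omega)=2$, use the parametrization
$$x=\frac{u^2}{1+u^2},\qquad \omega=\frac12-\sqrt{x(1-x)},\qquad 0<u<1.$$
Then $\frac\omega{1-\omega}=\big(\frac{1-u}{1+u}\big)^2$. The first branch of $\zeta$ gives $u=z$. The second requires $y^2=\frac{1-u}{1+u}$, that is,
$$1-2\delta=(1-\omega)y+\frac\omega y=\frac{\sqrt{1-u^2}}{1+u^2}=\sqrt{(1-x)(1-2x)}.$$
This says $x=\bar x$. The larger of the two resulting values of $\omega$ is $\omega_*$, so $A(\omega_*)=2$.

Near $\omega_*$ and $\delta^\perp$, the sum defining $f^\perp$ is dominated by radii with $t/n\to\tau(\omega)$, and the corresponding point is regular. Step 2 gives the last two claims of (b).

*4) Part (c).* Both $J$ and $K$ increase in $\tau$. Both $J(\delta,\cdot)$ and $K(\delta,\cdot)$ decrease strictly from the value $h(\delta)$, and $\nu\doteq2^{-nh(\delta)}$. ∎

### C. Proof of Lemma 4

High moments of the weight distribution need not be Gaussian [10], [11]. We therefore first truncate $F$ and $F^\perp$ simultaneously.

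*1) Truncation.* By (1), choose $a<1-2\delta$ and $a'<1-2\delta^\perp$ close enough to these values that $a^2+a'^2>1$, $a>1-2x$ and $a'>1-2\omega$. Let $\mathcal V$ be the space of functions supported on $\{|1-2|c|/n|\ge a\}$. Let $\mathcal V'$ be the space of functions whose transform is supported on $\{|1-2|w|/n|\ge a'\}$. The projections of $F$ on $\mathcal V$ and on $\mathcal V'$ have norm $o(1)$.

The angle between $\mathcal V$ and $\mathcal V'$ is bounded below. This is a weak form of the uncertainty principle in [18], and it has a short proof. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the averages of the three Pauli matrices over the $n$ coordinates. Then $\mathsf Z$ multiplies a function by $1-2|c|/n$, and $\mathsf X$ multiplies its transform by $1-2|w|/n$.

For $i\ne j$, the operator $\mathsf X_i\mathsf X_j+\mathsf Y_i\mathsf Y_j+\mathsf Z_i\mathsf Z_j$ is twice a coordinate swap minus the identity. Therefore $\mathsf X^2+\mathsf Z^2\le1+2/n$. A unit vector in $\mathcal V$ thus has a projection on $\mathcal V'$ of squared norm at most $(1+2/n-a^2)/a'^2$, which is bounded away from 1.

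Consequently the projection of $F$ on $\mathcal V+\mathcal V'$ has norm $o(1)$. Subtract it, and call the result $G$. By Lemma 1, it suffices to treat $S(G)$.

The function $G$ is radial and $\|G\|_2\le1$. Both $G$ and $G^\perp$ are supported on weight classes of exponentially large measure. Hence
$$\|G\|_2\to1,\qquad \|G\|_\infty\to0,\qquad \|G^\perp\|_\infty\to0,\qquad G(0)=G^\perp(0)=0.$$

*2) Moments.* We now have $S(G)=\sum_{c\in\mathcal C_n}G(c)$. For a subspace $\Gamma\subseteq\mathbb F_2^m$, put
$$\Sigma(\Gamma)=\nu^{\dim\Gamma}\sum G(c_1)\cdots G(c_m),$$
where the sum is over all $n\times m$ matrices $[c_1\cdots c_m]$ with rows in $\Gamma$.

Such a tuple lies in $\mathcal C_n$ with probability $\nu^{\rm rank}$. Möbius inversion over row spaces, as in [10], gives
$$\mathbb ES(G)^m=\sum_\Gamma\big(1+O(\nu)\big)\Sigma(\Gamma).$$
If $\Gamma$ has two disjoint information sets, Cauchy–Schwarz bounds $\Sigma(\Gamma)$, even with absolute values inside the sum, by
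$$\|G\|_\infty^{\,m-2\dim\Gamma}. \tag{13}$$

For general $\Gamma$, let ${\rm rk}(A)$ be the dimension of its projection on $A\subseteq[m]$. We use two theorems of Edmonds [19] about a matroid on a set $E$:

- It has two disjoint bases if $|E\setminus E'|\ge2({\rm rk}\,E-{\rm rk}\,E')$ for all $E'\subseteq E$.
- It is covered by two bases if $|E'|\le2\,{\rm rk}\,E'$ for all $E'\subseteq E$.

Choose $A$ minimizing $2\,{\rm rk}(A)-|A|$. Let $\Gamma_0$ be the subcode of $\Gamma$ vanishing on $A$, viewed as a code on $A^c$. By minimality and the first theorem, the projection of $\Gamma$ on $A$ has two disjoint information sets. By minimality and the second theorem, $A^c$ is covered by two information sets of $\Gamma_0$. Their complements are disjoint information sets of $\Gamma_0^\perp$.

Fix $(c_i)_{i\in A}$. The rows of the remaining columns then range over cosets of $\Gamma_0$. By Poisson summation, this inner sum, weighted by $\nu^{\dim\Gamma_0}$, has modulus at most
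$$(\nu^\perp)^{\dim\Gamma_0^\perp}\sum\ \prod_{i\in A^c}|G^\perp(w_i)|,$$
where the sum is over matrices with rows in $\Gamma_0^\perp$. Applying (13) to this sum and then to the outer sum gives
$$|\Sigma(\Gamma)|\le\|G\|_\infty^{\,|A|-2{\rm rk}(A)}\ \|G^\perp\|_\infty^{\,2\dim\Gamma_0-|A^c|}.$$
Both exponents are nonnegative. So $\Sigma(\Gamma)\to0$ unless both vanish, in which case $[m]$ is the disjoint union of two information sets of $\Gamma$.

*3) The balanced terms.* In that case $m=2d$. After relabelling,
$$\Sigma(\Gamma)=\nu^d\sum_{c_1,\dots,c_d}\ \prod_{i\le d}G(c_i)G(c_i'),$$
where $(c_i')$ is the image of $(c_i)$ under an invertible $d\times d$ binary matrix. If this matrix is a permutation, then $\Sigma(\Gamma)=\|G\|_2^m\to1$. Such subspaces $\Gamma$ correspond to the $(m-1)!!$ pairings of $[m]$.

Otherwise some $c_i'$ is a sum of at least two of the $c_j$. Let $\mathcal D$ be the event that $|c_i'|/n$ is within a small fixed distance of $x$. Under the measure $\prod_j\nu G(c_j')^2$, the complement of $\mathcal D$ has mass $o(1)$. Under the measure $\prod_j\nu G(c_j)^2$, the event $\mathcal D$ has mass $o(1)$, by $(\star)$ and $0<x<1/2$. Cauchy–Schwarz on $\mathcal D$ and on its complement gives $\Sigma(\Gamma)\to0$.

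All moments of $S(G)$ therefore converge to those of $\mathcal N(0,1)$. ∎

### D. Proof of Lemma 5

*1) A positive expansion.* Identify $e\in B$ with $(e,1)$. Let $G$ be a uniform $(r-1)\times(n+1)$ matrix. Fix $\theta\in(0,1]$ and put $\bar\lambda=2\theta\lambda$.

For $0\le i\le r-1$, form a random set $\mathcal T_i$ as follows. Take the elements of $B$ annihilated by the first $i$ rows of $G$, and keep each independently with probability $q_i=\theta2^{i-r+1}$. Put $v_i=\mathbb P(\mathcal T_i=\emptyset)$.

Let $\chi$ be the character defined by row $i+1$. Then $v_{i+1}=\mathbb E\prod(1-q_i-q_i\chi(e))$, where the product is over the elements annihilated by the first $i$ rows. Expand the product and average over $\chi$. Only zero-sum sets remain, and these have even size. Hence
$$v_{i+1}-v_i=\mathbb P(\mathcal T_i\text{ is nonempty and has sum }0)\ge0. \tag{14}$$
Write $\Xi=v_{r-1}-v_0$, and note that $v_0=(1-2\theta\nu)^{|B|}\le e^{-\bar\lambda}$.

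We have $\mathbb EU^2=\mathbb P(s,s'\notin HB)$ for independent uniform $s,s'$. When $s\ne s'$, pass to the quotient by $s+s'$; this is the doubling device used for linear hashing in [20]. It gives $\mathbb EU^2\le\nu+v_{r-1}$. The argument for (14), applied with $r$ rows, gives $\mathbb EU\ge(1-\nu)^{|B|}$. Therefore
$$\mathbb EU^2\le\nu+e^{-\bar\lambda}+\Xi,\qquad\text{and}\qquad \operatorname{Var}U\le\nu+\Xi\ \text{ if }\theta=1. \tag{15}$$

A nonempty zero-sum set is a disjoint union of circuits, that is, minimal dependent sets. Each circuit has even size at least 4. A given circuit of size $l$ lies in $\mathcal T_i$ with probability $(2\theta\nu)^{l-1}q_i$.

There are $2^{-n}\sum_w\hat B(w)^l$ ordered zero-sum $l$-tuples, and $\sum_{i<r-1}q_i\le\theta$. So the expected number of $l$-circuits in $\mathcal T_i$, summed over $i<r-1$, is at most
$$\Xi_l=\frac{\nu^\perp}2\sum_w\frac{(2\theta\nu\hat B(w))^l}{l!}.$$
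Since $|2\theta\nu\hat B|\le\bar\lambda$ and $m_2=\nu^\perp\sum_w(\nu\hat B)^4$, we obtain
$$\Xi_4\le m_2(B),\qquad v_i\le e^{-\bar\lambda}+e^{\bar\lambda}m_2(B)\quad\text{for all }i. \tag{16}$$

*2) Choice of parameters.* Let $t_1$ be the least radius with $2\lambda_{t_1}\ge\frac k2\ln2$. For $t<t_1$, use $B=B_t$, $\theta=1$ and the second bound in (15).

For $t\ge t_1$, we have $\operatorname{Var}U_t\le\mathbb EU_{t_1}^2$. In this case use $B=B_{t_1}$ and the first bound in (15), with $\theta$ chosen so that $e^{\bar\lambda}=2^{k/2}$.

In both cases $\sqrt n\le\bar\lambda\le\frac k2\ln2$, and the radius is $\delta n+o(n)$. By Lemma 3(a) and (c), $m_3\ll m_2$. Since $m_2\le\lambda\sqrt{m_3}$ and $\kappa(0)=\lambda\ge1$, we have
$$\nu\le m_3\ll m_2\ll1.$$
It remains to bound $\Xi$. By (14) there are three cases.

*3) The set $\mathcal T_i$ contains a circuit of size at least 6.* This contributes at most $\sum_{l\ge6\text{ even}}\Xi_l$. Fix a small $\gamma'>0$. By Lemma 3(c), the words with $\gamma'n\le|w|\le(1-\gamma')n$ contribute $\ll m_2$. The other words contribute at most
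$$\nu^\perp2^{nh(\gamma')}e^{\bar\lambda}\le2^{-k/2+nh(\gamma')}.$$

*4) The set $\mathcal T_i$ contains two distinct 4-circuits.* It then contains an independent set of size 4, 5 or 6 with two distinct odd subset sums in $B$, each involving at least three elements. By (9), this contributes at most $n^{O(1)}m_3\ll m_2$.

*5) The set $\mathcal T_i$ is a single 4-circuit.* Fix a 4-circuit $Q$. Its span $V$ has dimension 3 and contains no other element of $B$. A random complement of $V$ contains each vector outside $V$ with probability $1/8$. So some complement contains a set $B'\subseteq B$ with $|B'|\ge|B|/9$.

Conditioned on $Q\subseteq\mathcal T_i$, the rows of $G$ are still uniform on this complement. Apply (16) to $B'$, lowering $\theta$ so that its parameter $\bar\lambda$ equals $\sqrt n/9$. Since $m_2(B')\le m_2(B)\ll1$,
$$\mathbb P(\mathcal T_i=Q\mid Q\subseteq\mathcal T_i)\le2e^{-\sqrt n/9}.$$
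This case therefore contributes at most $2e^{-\sqrt n/9}m_2$.

*6) Conclusion.* Combining these bounds,
$$\operatorname{Var}U_t\le3e^{-\sqrt n/9}m_2(B_{t_1})+2^{1-k/2+nh(\gamma')}.$$
From $\mathbb 1_{B_{t+1}}\le\mathbb 1_{B_t}*\mathbb 1_{B_1}$ we get $m_2(B_{t+1})\le(n+1)^4m_2(B_t)$. Since $t_1-t_0=O(\log n)$, it follows that $m_2(B_{t_1})\le2^{O(\log^2n)}m_2(B_{t_0})$. Taking $h(\gamma')<\gamma$ completes the proof. ∎
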